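# Sweep and Strain: Stable Physics-Informed Super-Resolution of Non-Degenerate Flows from Voxels Coarser than the Viscous Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed super-resolution fits a velocity field to voxel averages and to the Navier–Stokes equations, expecting the equations to restore the detail lost by averaging. Existing stability theory for such data needs voxels no larger than the viscous length, where little detail is lost. We prove that this restriction can be exceeded by an arbitrarily large factor at sufficiently high Reynolds number. We assume that box averages are recorded continuously in time (one frame suffices in the steady case). We also assume that the true flow and the reconstruction stay close to a smooth large-scale flow satisfying two non-degeneracy conditions relative to the grid. The physics-informed loss then controls the interior error, with a constant polynomial in the factor and an exponentially small remainder. The estimate holds for the nonlinear three-dimensional equations without boundary or initial data. The two conditions are locally generic, and neither can be dropped. As an application, we obtain a guarantee at fixed voxel size for constrained minimizers over normalized axes-aligned Gaussians.

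## Introduction

4D flow MRI records blood velocity on a coarse voxel grid. Physics-informed methods sharpen these data by penalizing the Navier–Stokes residual. A recent example is PINGS-X (Jo et al. 2025), which represents the flow by normalized axes-aligned Gaussians and is tested on spatially averaged data. Its convergence theorem concerns a growing number of samples and does not involve the equations. It therefore leaves open whether the physics recovers anything inside a voxel.

The classical answer is discouraging. If two flows have the same averages on voxels of side $h$, their difference obeys the Poincaré inequality $\|w\|\le (h/\pi)\|\nabla w\|$. With viscosity $\nu$ and strain of order one, the energy method makes $w$ decay only when $h\lesssim\sqrt\nu$. In that regime viscosity has already erased the sub-voxel structure. This raises the question we study: *can the equations stably recover flow structure far smaller than a voxel?*

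They can, through two motions that the flow supplies itself. A fluid parcel is **swept** across the grid, so it is measured at many sub-voxel offsets. This removes aliasing, but it leaves the frequencies that a box average annihilates at every offset. The parcel is also **strained**, which moves its spectrum off those frequencies. Our contributions are as follows.

- **Stability below the voxel scale.** Under a sweep condition and a strain condition on the large-scale flow, Theorem 1 bounds the interior error by the loss for $h^{2+\theta}\le\nu\le h^2$, with a small $\theta>0$. The data are continuous in time, and fluctuations may have amplitude up to $h^{1-\theta}$.
- **Obstructions.** On short scans, Theorem 2 shows that the estimate fails if either mechanism is absent along a single pathline. For affine flows, no polynomial stability survives when $\nu\le h^{3+\epsilon}$.
- **A guarantee for Gaussian splatting.** Corollary 2 applies Theorem 1 to minimizers of a constrained, voxel-averaged version of the PINGS-X loss.

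## Related work

**Super-resolution for 4D flow MRI.** Neural representations (Fathi et al. 2020) and Gaussian representations (Jo et al. 2025) perform well empirically. Our main estimate applies to any representation.

**Determining volume elements.** Sufficiently fine cell averages determine the long-time behavior of two-dimensional flows (Foias and Titi 1991; Jones and Titi 1992). This underlies continuous data assimilation (Azouani, Olson, and Titi 2014), including its three-dimensional version (Biswas and Price 2021) and its version with a moving observation window (Biswas, Bradshaw, and Jolly 2023). These proofs use known boundary conditions and require $\nu/h^2$ to exceed a growth rate.

Moving observers help in simulations (Franz, Larios, and Victor 2022). Generic point values identify states on the two-dimensional attractor (Friz and Robinson 2001), but that theory does not provide a local Lipschitz estimate. Cao, Chi, and Nie (2026) hide a perturbation inside one cell by also changing the force. Here the force is known.

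**Super-resolution from motion.** It is classical that motion removes aliasing (see Feuer, Allouche, and Goodwin 2004). So is the obstruction caused by the null space of a box filter (Baker and Kanade 2002; Litterio et al. 2025). We borrow both ideas. We also use the transport of wave vectors from hydrodynamic stability theory (Craik and Criminale 1986; Lifschitz and Hameiri 1991).

**Summary and positioning.** To our knowledge, Theorem 1 is the first polynomial stability estimate for Navier–Stokes flow from a fixed grid of cell averages with $h/\sqrt\nu$ unbounded.

## Preliminaries

**Governing equations.** We use dimensionless variables, so $\nu=1/Re$. Let $Q=\Omega\times(t_0,t_1)$, with $\Omega\subset\mathbb R^3$ bounded and open. Let $Q'$ be a nonempty open set with closure in $Q$, and write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. The true flow satisfies

$$\partial_tu+(u\cdot\nabla)u+\nabla p-\nu\Delta u=f,\qquad \nabla\cdot u=0\quad\text{in }Q,\tag{1}$$

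with $f$ known. Velocities are $C^2$ and pressures are $C^1$.

**Spatial averaging.** Voxels are the cubes of an axis-parallel grid of side $h$, with any offset. The field $\mathcal A_hu(\cdot,t)$ equals the mean of $u(\cdot,t)$ on each voxel contained in $\Omega$, and is zero elsewhere.

**Loss function.** For a reconstruction $(v,q)$, set

$$R=\partial_tv+(v\cdot\nabla)v+\nabla q-\nu\Delta v-f,\qquad g=\nabla\cdot v,$$

$$L=L_{data}+L_{PDE},\qquad L_{data}=\|\mathcal A_h(v-u)\|_Q^2,\qquad L_{PDE}=\|R\|_Q^2+\|g\|_Q^2.$$

Jo et al. evaluate both terms at the data points. We instead average the prediction over each voxel and integrate the residual.

**Pathlines and wave vectors.** Let the large-scale flow $b$ be smooth and divergence-free near $\overline Q$. It need not solve (1). Define

$$D=\partial_t+b\cdot\nabla,\qquad \mathcal LY=DY-(Y\cdot\nabla)b.$$

Along a pathline $\dot X=b(X,t)$, put $A(t)=(\partial_jb_i)(X(t),t)$. Wave vectors evolve by $\dot\xi=-A^\top\xi$. With $e_j$ the coordinate vectors, differentiation gives

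$$\frac{d^n}{dt^n}(m\cdot\dot X)=m\cdot D^nb,\qquad \frac{d^n}{dt^n}\xi_j=\xi\cdot\mathcal L^ne_j.\tag{2}$$

## Main results

### Stable recovery below the voxel scale

**Motivation.** A parcel samples all offsets only if it leaves every lattice plane $m\cdot x=\text{const}$. A wave of frequency $\xi/h$ has zero voxel averages whenever some $\xi_j\in2\pi\mathbb Z\setminus\{0\}$, so nonzero components of $\xi$ must keep changing.

**The conditions.** By (2), both requirements have local forms, in the style of Hörmander's bracket condition. We assume that there are an integer $r\ge1$ and $c_0\in(0,1]$ such that, at every point of $Q$:

- **(H1) Sweep.** $\max_{0\le n\le r}|m\cdot D^nb|\ge c_0|m|^{-r}$ for all $m\in\mathbb Z^3\setminus\{0\}$.
- **(H2) Strain.** $\max_{1\le n\le r}|\xi\cdot\mathcal L^ne_j|\ge c_0|\xi_j|$ for all $\xi\in\mathbb R^3$ and $j=1,2,3$.

**Theorem 1.** *Assume (H1) and (H2). There are $a=a(r)$ and $P_0=P_0(b,Q,Q',r,c_0)$ with the following property. Let*

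$$P\ge P_0,\qquad h\le P^{-a},\qquad h^2/P\le\nu\le h^2.$$

*Let $(u,p)$ solve (1), let $(v,q)$ be any reconstruction, and suppose that $|u-b|\le Ph$ and $|v-u|\le Ph$ in $Q$. Then*

$$\|v-u\|_{Q'}^2\le P^a\,(L_{data}+L_{PDE})+e^{-P}\,\|v-u\|_Q^2.\tag{3}$$

All proofs are in the supplementary material (A). Taking $P=h^{-\theta}$ gives the following form.

**Corollary 1.** *Assume (H1) and (H2), and let $0<\theta\le1/a$. If $h$ is small, $h^{2+\theta}\le\nu\le h^2$, and $|u-b|,|v-u|\le h^{1-\theta}$ in $Q$, then*

$$\|v-u\|_{Q'}^2\le h^{-a\theta}L+\exp(-h^{-\theta}).$$

**Remark.** The voxel may be $\sqrt P$ viscous lengths wide. No bound is imposed on the derivatives of $u-b$ or $v-u$, and the Reynolds number $Ph^2/\nu$ of the sub-voxel motion may be as large as $P^2$. The unresolved dynamics can therefore be strongly nonlinear. If the flow and reconstruction are steady, one frame supplies all the data.

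### Which flows qualify

**Proposition 1.** *Let $b$ be smooth and divergence-free. For almost every vector $c$ and traceless matrix $B$, the flow $b+c+Bx$ satisfies (H1) and (H2), with $r=3$, in a neighborhood of almost every point.*

**Example.** Let $B$ have eigenvalues $1,2,-3$, with unit eigenvectors $n_1,n_2,n_3$ along $(1,2,2)$, $(2,1,-2)$, $(2,-2,1)$. Then $b=Bx$ satisfies both conditions whenever $\overline\Omega$ avoids the planes $n_i\cdot x=0$. The fields

$$u=Bx+h\,\alpha(t)\cos\big(k(t)\,n_1\cdot x\big)\,n_2,\qquad k=\nu^{-1/2}e^{-t},\quad\dot\alpha=-(2+\nu k^2)\alpha,$$

solve (1) with $f=0$. For $\nu=h^2/P$, they carry waves of length comparable to $h/\sqrt P$ that persist throughout the scan. Theorem 1 recovers these waves.

### Removing either mechanism

**Theorem 2.** *Let $b$ be smooth and divergence-free on $\mathbb R^3\times[t_0,t_1]$, with $\nabla^2b$ bounded and $(t_1-t_0)\|\nabla b\|_\infty\le1/4$. Take $u=b$, with the corresponding force. The conclusion of Theorem 1 is false, for every $a$ and $P_0$, if some pathline $X$ through $Q'$ has either of these properties:*

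*(i) $m\cdot X(t)$ is constant for some $m\in\mathbb Z^3\setminus\{0\}$;*

*(ii) some wave vector along $X$ has a constant nonzero component.*

*Separately, suppose that $b$ is affine in $x$ and $\nu\le h^{3+\epsilon}$ for a fixed $\epsilon>0$. Then:*

*(iii) for small $h$ there are reconstructions $v\ne u$, arbitrarily close to $u$ uniformly, with $\|v-u\|_Q\le C\|v-u\|_{Q'}$ and $L\le C_Nh^N\|v-u\|_{Q'}^2$ for every $N$.*

By (2), conditions (H1) and (H2) are quantitative ways of excluding (i) and (ii). Part (iii) applies to the example above on a short scan, so the range of $\nu$ in Corollary 1 cannot be extended to any $\theta>1$.

**Remark (straight vessels).** Poiseuille flow along any unit vector $n$ is an exact counterexample. Choose $k\perp n$ with one component equal to $2\pi/h$ and $|k|\le\sqrt6\,\pi/h$. Adding $h\,e^{-\nu|k|^2t}\cos(k\cdot x)\,n$ gives another interior solution with identical voxel averages. For $\nu\le h^2$, the difference stays of order $h$.

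### Normalized Gaussian splatting at fixed voxel size

The PINGS-X model represents $(v,q)$ as $\sum_i z_i\mathbf v_i/\sum_i z_i$, where $\mathbf v_i\in\mathbb R^4$ and the $z_i$ are space-time Gaussians with diagonal covariances.

**Corollary 2.** *Let $b,u,P,h,\nu$ be as in Theorem 1, with $\Omega$ an axis-parallel box. Suppose $(u,p)$ is $C^2$ near $\overline Q$ and $\sup_Q|\nabla u|<P/10$. Let the data be $Y=\mathcal A_hu+\varepsilon$, with $\sup_Q|\varepsilon|<Ph/10$. Among models with at most $N$ Gaussians satisfying*

$$|\nabla v|\le P/10,\qquad|\mathcal A_hv-Y|\le Ph/10\quad\text{in }Q,$$

*let $(v_N,q_N)$ minimize $\|\mathcal A_hv-Y\|_Q^2+L_{PDE}$ to within $1/N$. Then*

$$\limsup_{N\to\infty}\|v_N-u\|_{Q'}^2\le4P^a\|\varepsilon\|_Q^2+e^{-P}.$$

The estimator does not use $b$.

## Conclusion

For flows near a non-degenerate large-scale flow, time-resolved voxel averages and the Navier–Stokes equations stably determine interior structure far below the voxel size. The voxels can exceed the viscous length by a small power of the Reynolds number. Whether this happens depends on how the flow moves relative to the grid: a straight vessel defeats it, while a generic three-dimensional flow permits it locally.

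# Supplementary Material

## A. Proofs of main theoretical results

Unmarked norms are in $L^2(\mathbb R^3)$, and a hat denotes the unitary Fourier transform. The operators $\Pi_{\le M}$ and $\Pi_{>M}$ restrict to frequencies $|\xi|\le M$ and $|\xi|>M$. We write $\langle\cdot\rangle_J$ for the average over a time interval $J$. Repeated indices are summed.

### A.1 Two elementary lemmas

The first lemma is a form of the standard sublevel and van der Corput estimates (see Carbery, Christ, and Wright 1999).

**Lemma 1.** *Let $J$ have length at most $1$, and let $0<\beta\le1\le B$. Suppose a real $\psi\in C^{r+1}(J)$ satisfies $\max_{0\le n\le r}|\psi^{(n)}|\ge\beta$ and $\max_{1\le n\le r+1}|\psi^{(n)}|\le B$ at every point. Let $\Psi'=\psi$. Then, for $\epsilon,h\in(0,1]$,*

$$\big|\{|\psi|\le\epsilon\}\big|\le C_rB\beta^{-2}\epsilon^{1/r},\qquad \Big|\int_Je^{2\pi i\Psi/h}\,dt\Big|\le C_rB\beta^{-2}h^{1/(6r)}.$$

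*Proof.* The first bound is trivial if $\epsilon\ge\beta/2$. Otherwise, cut $J$ into at most $3B/\beta$ intervals of length at most $\beta/(2B)$. On each, some derivative of order $n\le r$ satisfies $|\psi^{(n)}|\ge\beta/2$ throughout.

Suppose the sublevel set has measure $\ell>0$ in such an interval. Then $n\ge1$, and the set contains $n+1$ points separated by at least $\ell/(n+1)$. Their divided difference gives $\beta\le C_r\epsilon\ell^{-n}$. Hence $\ell\le C_r\beta^{-1}\epsilon^{1/r}$, and summing proves the first bound.

For the second, put $\lambda=h^{1/3}$ and insert

$$1=\frac{\psi^2}{\psi^2+\lambda^2}+\frac{\lambda^2}{\psi^2+\lambda^2}.$$

Integration by parts bounds the first contribution by $ChB/\lambda^2$. The second is at most $\lambda+|\{|\psi|\le\lambda^{1/2}\}|$. ∎

Let $\varphi$ be the indicator of $[-\frac12,\frac12]^3$. Convolution with $\varphi$ has multiplier

$$\phi(\xi)=\prod_{j=1}^3\frac{\sin(\xi_j/2)}{\xi_j/2}.$$

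Define $\mathcal S(V;y_0)^2=\sum_{n\in\mathbb Z^3}|\varphi*V(n+y_0)|^2$. Then $\mathcal S(V;y_0)=\|\mathcal PV\|$, where $\mathcal P$ is the orthogonal projection that averages over the unit grid with offset $y_0$.

**Lemma 2.** *For $V\in L^2$, $\sigma>0$ and $M\ge1$:*

*(a) $\|\Pi_{\le\sigma}V\|\le\mathcal S(V;y_0)+C\sigma\|V\|$.*

*(b) $\mathcal S(\Pi_{>M}V;y_0)\le CM^{-1/2}\|V\|$.*

*(c) If $V=\Pi_{\le M}V$, then $\mathcal S(V;y_0)^2=\sum_{|m|\le M}d_me^{2\pi im\cdot y_0}$, with $|d_m|\le d_0=\|\varphi*V\|^2$.*

*Proof.* (a) With $V_0=\Pi_{\le\sigma}V$, we have $\|V_0\|^2=(\mathcal PV,V_0)+(V,V_0-\mathcal PV_0)$. Poincaré's inequality gives $\|V_0-\mathcal PV_0\|\le C\sigma\|V_0\|$.

(b) By Poisson summation and Cauchy–Schwarz,

$$\mathcal S(\Pi_{>M}V;y_0)^2\le\|V\|^2\,\sup_\xi\sum_{m:\,|\xi+2\pi m|>M}\phi(\xi+2\pi m)^2.$$

In each term, some coordinate exceeds $M/\sqrt3$ in absolute value. The sum over that coordinate is $O(1/M)$, and the other two sums are bounded.

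(c) The function $\mathcal S(V;\cdot)^2$ is the continuous, nonnegative periodization of $|\varphi*V|^2$. The Fourier transform of $|\varphi*V|^2$ is supported in $|\xi|\le2M$. ∎

### A.2 Proof of Theorem 1

Constants depend only on $b,Q,Q',r,c_0$, and $P$ is large. Set

$$\tau=P^{-4},\quad\Lambda=P^3,\quad\mu=P^{-45r},\quad\sigma=P^{-46r},\quad\rho=\sigma^{-2},\quad s=\sigma\rho^{-2}.$$

Take $a=1104\,r^2(r+4)$, so that $h\le P^{-a}$ reads

$$h^{1/(6r)}\le\rho^{-2r-8}.\tag{4}$$

Write $w=v-u$ and $\kappa=\nu/h^2\in[P^{-1},1]$. Let $\mathcal E=(|R|^2+|g|^2+|\mathcal A_hw|^2)^{1/2}$, so that $\|\mathcal E\|_Q^2=L$.

**Step 1: Following a parcel.** Fix $(x_*,T)$ within distance $\frac12\operatorname{dist}(Q',\partial Q)$ of $Q'$. Let $X$ be the pathline of $b$ with $X(T)=x_*$. Put $I=[T-3\tau,T]$ and $I_1=[T-2\tau,T-\tau]$. For $t\in I$ and $|y|\le2\rho$, define

$$W(y,t)=w(X(t)+hy,t).$$

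We regard $R,g,\mathcal E$ as functions of $(y,t)$ in the same way, and set

$$\mathsf w(t)=\|W\|_{L^2(|y|\le2\rho)},\qquad\mathsf d(t)=\|\mathcal E\|_{L^2(|y|\le2\rho)},\qquad\Theta=\sigma\mathsf w+\sigma^{-1}\mathsf d.$$

Taylor's theorem gives $u(X+hy,t)=\dot X+h(Ay+E)$, where $\nabla\cdot E=0$ and $|E|\le P+Ch\rho^2\le2P$. Also $\nabla\cdot W=hg$.

Let $\mathcal T=\partial_t+Ay\cdot\nabla-\kappa\Delta$. Subtracting the equations for $v$ and $u$ yields

$$\mathcal TW+\nabla\tilde p=F+\partial_jH_j,$$

where $\tilde p=(q-p)/h$ and

$$F=R-AW+g\,(hE+W),\qquad H_j=-E_jW-W_j\,(E+W/h).$$

Since $|W|\le Ph\le1$, we have $|F|\le C(|W|+\mathcal E)$ and $|H_j|\le CP|W|$.

**Step 2: Localizing and removing the pressure.** Let $\chi(y)=\chi_0(y/\rho)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ for $|y|\le\frac12$, and vanishes for $|y|\ge1$. Put $V=\chi W$ and $Z=\chi\operatorname{curl}W$. In distributions,

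$$\begin{aligned}\mathcal TZ={}&\chi\operatorname{curl}(F+\partial_jH_j)+\chi\,[Ay\cdot\nabla,\operatorname{curl}]\,W\\&+(Ay\cdot\nabla\chi)\operatorname{curl}W-\kappa\,(2\nabla\chi\cdot\nabla+\Delta\chi)\operatorname{curl}W.\end{aligned}$$

The commutator is a first-order operator with bounded coefficients independent of $y$. The function $Ay\cdot\nabla\chi$ is bounded. Each derivative falling on it or on $\chi$ gains a factor $\rho^{-1}$. Moving all derivatives outside the cutoffs, and using $P\le\rho$, gives

$$\mathcal TZ=S_0+\partial_jS_1^j+\partial_j\partial_kS_2^{jk},\qquad \rho\|S_0\|+\|S_1\|\le C(\mathsf w+\mathsf d),\quad\|S_2\|\le CP\mathsf w.$$

Since $\sigma\ge\rho^{-1}$, there are nonnegative functions $\gamma_1,\gamma_2$ such that, for $|\xi|>\sigma$,

$$\frac{|\widehat{\mathcal TZ}|}{|\xi|}\le\gamma_1+|\xi|\gamma_2,\qquad\|\gamma_1\|\le C(\mathsf w+\mathsf d),\quad\|\gamma_2\|\le CP\mathsf w.\tag{5}$$

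For $|\xi|>\sigma$, define

$$\widehat U=\frac{i\xi\times\widehat Z}{|\xi|^2},\qquad z=\frac{|\widehat Z|}{|\xi|},$$

and set both to zero elsewhere. Let $U_1=\Pi_{\le\rho}U$.

In the moving frame, the grid offset is $y_0(t)=\text{const}-X(t)/h$. The cutoff varies by $O(1/\rho)$ on each voxel, so $\mathcal S(V;y_0(t))\le\mathsf d+C\mathsf w/\rho$. Lemma 2(a) then gives

$$\|\Pi_{\le2\sigma}V\|\le C\Theta.\tag{6}$$

For higher frequencies, use the identities

$$\operatorname{curl}V=Z+\nabla\chi\times W,\qquad\nabla\cdot V=h\chi g+\nabla\chi\cdot W,$$

$$|\xi|^2\widehat V=i\xi\times\widehat{\operatorname{curl}V}-i\xi\,\widehat{\nabla\cdot V}.$$

They show that $\|\Pi_{>\sigma}V-U\|\le C\sigma^{-1}(\mathsf w/\rho+\mathsf d)\le C\Theta$. They also show that $|\widehat U|\le z\le|\widehat V|+\sigma^{-1}|\widehat{\nabla\chi\times W}|$. Together with (6), we obtain

$$\|V-U\|+\big\|z-|\widehat U|\big\|\le C\Theta,\qquad\|U\|\le\|z\|\le C\mathsf w.\tag{7}$$

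Write $U_1=V+(U-V)-\Pi_{>\rho}U$. Since $\rho^{-1/2}=\sigma$, Lemma 2(b) gives

$$\mathcal S(U_1(t);y_0(t))\le C\Theta(t).\tag{8}$$

**Step 3: Sweeping removes aliasing.** We first show that $U_1$ is nearly frozen over times of length $s$. We have

$$\partial_tZ=\mathcal TZ-\partial_j\big((Ay)_jZ\big)+\kappa\Delta Z,\qquad y_kZ=\operatorname{curl}(y_k\chi W)-\nabla(y_k\chi)\times W.$$

The second identity gives $\|\Pi_{\le\rho}(y_kZ)\|\le C\rho^2\mathsf w$. With (5) and (7), it follows that $\|\partial_tU_1\|\le C\rho^2(\mathsf w+\mathsf d)$.

Fix $t\in I_1$ and let $J=[t-s,t]\subset I$. Since $s\rho^2=\sigma$, we have $\|U_1(t)-U_1(t')\|\le C\langle\Theta\rangle_J$ for $t'\in J$. Applying (8) at time $t'$, then squaring and averaging in $t'$, gives

$$\big\langle\mathcal S(U_1(t);y_0(\cdot))^2\big\rangle_J\le C\langle\Theta^2\rangle_J.\tag{9}$$

For $0<|m|\le\rho$, apply Lemma 1 to $\psi=-m\cdot\dot X$. By (2) and (H1), we may take $\beta=c_0\rho^{-r}$ and $B=C\rho$. Using (4) and $s=\rho^{-5/2}$,

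$$\sum_{0<|m|\le\rho}\big|\langle e^{2\pi im\cdot y_0}\rangle_J\big|\le Cs^{-1}\rho^{2r+4}h^{1/(6r)}\le\tfrac12.$$

By Lemma 2(c), the left side of (9) is therefore at least $\frac12\|\phi\,\widehat U_1(t)\|^2$. Integrating over $t\in I_1$ yields

$$\big\langle\|\phi\,\widehat U_1\|^2\big\rangle_{I_1}\le C\langle\Theta^2\rangle_I.\tag{10}$$

**Step 4: Strain moves frequencies off the zeros of $\phi$.** Let $\xi(t)$ solve $\dot\xi=-A^\top\xi$ with $\xi(T)=\xi$. The map $\xi\mapsto\xi(t)$ preserves volume, and $\frac12|\xi|\le|\xi(t)|\le2|\xi|$ on $I$. We claim that

$$\big|\{t\in I_1:|\phi(\xi(t))|\ge\mu\}\big|\ge\tau/2\qquad\text{whenever }|\xi|\le\Lambda.\tag{11}$$

Consider $\psi(t)=\xi_j(t)-2\pi l$, with $l$ a nonzero integer. Where $|\psi|<1$, we have $|\xi_j(t)|>1$. By (2) and (H2), Lemma 1 therefore applies with $\beta=c_0$ and $B=C\Lambda$.

Take $\epsilon=P^{-11r}$. Only $O(\Lambda)$ pairs $(j,l)$ can have $|\psi|\le\epsilon$ anywhere on $I_1$. The union of their sublevel sets has measure at most $C\Lambda^2P^{-11}\le\tau/2$. Outside this union, each factor of $\phi(\xi(t))$ has modulus at least $\epsilon/(\pi\Lambda)\ge P^{-15r}$. This proves (11).

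**Step 5: A local contraction.** Since $\operatorname{tr}A=0$,

$$\frac d{dt}\widehat Z(\xi(t),t)=-\kappa|\xi(t)|^2\,\widehat Z(\xi(t),t)+\widehat{\mathcal TZ}(\xi(t),t).$$

For $|\xi|>2\sigma$ and every $t\in I_1$, Duhamel's formula and (5) give

$$z(\xi,T)\le2e^{-\kappa\tau|\xi|^2/4}\,z(\xi(t),t)+\Gamma(\xi),\tag{12}$$

where

$$\Gamma(\xi)=C\int_Ie^{-\kappa(T-t')|\xi|^2/4}\,\big[\gamma_1(\xi(t'),t')+|\xi|\,\gamma_2(\xi(t'),t')\big]\,dt'.$$

By Cauchy–Schwarz and volume preservation,

$$\|\Gamma\|^2\le C\int_I\big(\tau\|\gamma_1\|^2+\kappa^{-1}\|\gamma_2\|^2\big)\,dt\le CP^{-1}\langle\mathsf w^2+\mathsf d^2\rangle_I.\tag{13}$$

The last inequality uses $\kappa^{-1}P^2\tau\le P^{-1}$. The term $\Gamma$ carries the nonlinearity, and it will not be multiplied by the large factor $\mu^{-1}$.

For $|\xi|>\Lambda$, we have $\kappa\tau|\xi|^2\ge P$. Square (12), average over $I_1$, and use (7):

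$$\int_{|\xi|>\Lambda}z(\xi,T)^2\,d\xi\le Ce^{-P/2}\langle\mathsf w^2\rangle_I+2\|\Gamma\|^2.$$

For $2\sigma<|\xi|\le\Lambda$, we have $\sigma<|\xi(t)|\le\rho$. At the times in (11),

$$z\le\mu^{-1}|\phi\,\widehat U_1|+\big(z-|\widehat U|\big)\qquad\text{at }(\xi(t),t).$$

Square (12), average over those times, and enlarge the time integral to $I_1$. Integrating in $\xi$ and using (7) and (10) gives

$$\int_{2\sigma<|\xi|\le\Lambda}z(\xi,T)^2\,d\xi\le C\mu^{-2}\langle\Theta^2\rangle_I+2\|\Gamma\|^2.$$

Our choice of parameters ensures $\mu^{-2}\Theta^2\le2P^{-2}\mathsf w^2+2\rho^2\mathsf d^2$. By (6) and (7), $\|V(T)\|\le\|z(T)\|_{L^2(|\xi|>2\sigma)}+C\Theta(T)$. Combining these bounds with (13),

$$\int_{|y|\le\rho/2}|W(y,T)|^2dy\le\frac CP\big(\mathsf w(T)^2+\langle\mathsf w^2\rangle_I\big)+C\rho^2\big(\mathsf d(T)^2+\langle\mathsf d^2\rangle_I\big).\tag{14}$$

**Step 6: Iteration.** Let $C_1=4+3\sup_Q|b|$. Let $Q_k$ be the $kC_1\tau$-neighborhood of $Q'$ in space-time, with $Q_0=Q'$. For $1\le k\le cP^4$, inequality (14) holds at every $(x_*,T)\in Q_k$ and involves only points of $Q_{k+1}\subset Q$.

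For fixed $y$ and fixed lag $T-t$, the map $(x_*,T)\mapsto(X(t)+hy,t)$ is injective and preserves volume. At lag zero, the image of $Q_k$ contains $Q_{k-1}$. Integrating (14) over $Q_k$ and dividing by $\rho^3$ therefore gives

$$\|w\|_{Q_{k-1}}^2\le CP^{-1}\|w\|_{Q_{k+1}}^2+C\rho^2L.$$

For large $P$, we have $C/P\le e^{-1}$ and $2C\rho^2\le P^a$. Iterating $\lceil P\rceil$ times proves (3). Corollary 1 follows because $\|w\|_Q^2\le|Q|P^2h^2\le1$. ∎

### A.3 Proof of Proposition 1

Both conditions hold with $r=3$ near any point where

$$\mathcal D=\det(b,Db,D^2b)\prod_{j=1}^3\det(\mathcal Le_j,\mathcal L^2e_j,\mathcal L^3e_j)\ne0.$$

Replace $b$ by $b+c+Bx$ and fix the point. By induction, $D^nb$ and $\mathcal L^ne_j$ become polynomials in $(c,B)$, with top-degree parts $B^n(c+Bx)$ and $(-B)^ne_j$.

Take the matrix $B$ of the example. Its eigenvalues are distinct and nonzero, and each $e_j$ has a nonzero component along each eigenvector. By Vandermonde's formula, the top-degree part of $\mathcal D$ is nonzero whenever $c+Bx$ also has this property. This verifies the example and shows that $\mathcal D$ is a nonzero polynomial in $(c,B)$. Its zero set is null for each point, and Fubini's theorem completes the proof. ∎

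### A.4 Proof of Theorem 2

**Wave packets.** Let $X$ be a pathline through $Q'$. Let $\dot G=-A^\top G$ with $G(t_0)=\mathrm{Id}$. Fix $\zeta_*\ne0$, a vector $n$ not parallel to $\zeta_*$, and lengths $\sqrt\nu\le\lambda\ll\ell\ll1$. For $\zeta$ near $\zeta_*$, put $\xi=G(t)\zeta$ and solve

$$\dot\alpha=-A\alpha+2\,\frac{\xi\cdot A\alpha}{|\xi|^2}\,\xi-\frac\nu{\lambda^2}|\xi|^2\alpha,\qquad\alpha(t_0,\zeta)=\zeta\times n.$$

Then $\xi\cdot\alpha=0$ for all $t$. The wave $\alpha e^{i\xi\cdot(x-X)/\lambda}$ solves the linearization of (1) about $b_1=\dot X+A(x-X)$, with pressure $2i\lambda|\xi|^{-2}(\xi\cdot A\alpha)e^{i\xi\cdot(x-X)/\lambda}$.

Fix a nonzero $\psi\in C_c^\infty(\mathbb R^3)$, write $\zeta=\zeta_*+\lambda k/\ell$, and set

$$\begin{aligned}w&=\operatorname{Re}\int\psi(k)\,\alpha(t,\zeta)\,e^{iG\zeta\cdot(x-X)/\lambda}\,dk\\&=\operatorname{Re}\Big[e^{iG\zeta_*\cdot(x-X)/\lambda}\,\Phi\Big(t,\frac{x-X}\ell\Big)\Big].\end{aligned}$$

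The equation for $\alpha$ has coefficients that are bounded together with their $\zeta$-derivatives. Hence $\Phi(t,\cdot)$ is uniformly bounded in the Schwartz class. Its $L^2$ norm is bounded below by Plancherel's theorem. The oscillatory cross term in $\|w(t)\|^2$ is $o(\ell^3)$ as $\lambda/\ell\to0$. Thus $\|w\|_{Q'}^2$ and $\|w\|_Q^2$ are both comparable to $\ell^3$.

Take $v=b+\eta w$, with the pressure perturbed accordingly. Then $\nabla\cdot v=0$ and

$$R=\eta\big[((b-b_1)\cdot\nabla)w+(w\cdot\nabla)(b-b_1)\big]+\eta^2(w\cdot\nabla)w.$$

Consequently,

$$L_{PDE}^{1/2}\le C\,\frac{\|\nabla^2b\|_\infty\,\ell^2+\eta}{\lambda}\,\|v-u\|_{Q'}.\tag{15}$$

**Packets that miss the voxel corners.** Take $\zeta_*=(1,1,1)$. Since $\sqrt3\,(e^{1/4}-1)<\frac12$, every component of $G(t)\zeta_*$ exceeds $\frac12$. We may therefore replace $\alpha$ by $i\lambda^3\alpha/(\xi_1\xi_2\xi_3)$ in the integral. This defines a field $\Psi$ with

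$$w=\partial_1\partial_2\partial_3\Psi,\qquad|\Psi|\le C_N\lambda^3\big(1+|x-X|/\ell\big)^{-N}.$$

The integral of $w$ over a voxel is a signed sum of $\Psi$ at its eight corners. Suppose $X$ stays at distance at least $\delta$ from every corner, where $\ell\le\delta\le h$. Summing over the corners gives $\|\mathcal A_hw\|_Q^2\le C_Nh^{-3}\lambda^6(\ell/\delta)^{2N}$. Since $h^{-3}\lambda^6\le\ell^3$,

$$L_{data}^{1/2}\le C_N(\ell/\delta)^N\,\|v-u\|_{Q'}.\tag{16}$$

**Case (i).** Choose the grid offset so that $m\cdot(x-X)\in h(\mathbb Z+\frac12)$ at all corners $x$. Then we may take $\delta=h/(2|m|)$. Set

$$h=e^{-P},\quad\nu=h^2/P,\quad\lambda=hP^{-1/2},\quad\ell=hP^{-1/4},\quad\eta=h^2.$$

By (15) and (16), $L\le C_NP^{-N}\|v-u\|_{Q'}^2$ for every $N$. This contradicts (3) as $P\to\infty$.

**Case (ii).** Scale the given wave vector so that its constant component is $2\pi$, and let $\zeta_*$ be its initial value. Set

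$$h=e^{-P},\quad\nu=h^2,\quad\lambda=h,\quad\ell=h^{2/3},\quad\eta=h^2.$$

The carrier wave has mean zero on every voxel. Poincaré's inequality applied to the envelope gives $L_{data}^{1/2}\le C(h/\ell)\|v-u\|_{Q'}$. With (15), we get $L\le Ch^{2/3}\|v-u\|_{Q'}^2$, which again contradicts (3).

**Case (iii).** Set

$$\lambda=h^{3/2+\epsilon/2},\qquad\ell=h^{3/2+\epsilon/4},\qquad\delta=h^{3/2+\epsilon/8}.$$

Fix a closed ball in one time slice of $Q'$. Pathlines through this ball remain in a bounded region, which involves $O(h^{-3})$ corners. Those passing within $\delta$ of a given corner cross the slice within $C\delta$ of a curve of bounded length. They therefore occupy volume $O(\delta^2)$ in the slice.

The total excluded volume is $O(h^{\epsilon/4})$, so for small $h$ some pathline through the ball avoids every corner by $\delta$. The packet estimates are uniform over these pathlines. Since $\nabla^2b=0$, inequalities (15) and (16) prove the claim for any $0<\eta\le e^{-1/h}$. ∎

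### A.5 Proof of Corollary 2

Extend $(u,p)$ to a function $F\in C_c^2(\mathbb R^4)$. Choose a cube $K$ whose interior contains $\overline Q$ and the support of $F$. Place translates of an isotropic Gaussian density $\mathcal G$ on a regular grid in $K$, with values sampled from $F$.

As this grid is refined, the normalized sum converges in $C^2(\overline Q)$ to $(\mathcal G*F)/(\mathcal G*\mathbf 1_K)$. As the width of $\mathcal G$ tends to zero, that ratio converges to $F$ in $C^2(\overline Q)$. The constraints are therefore feasible for large $N$, and the minimized objective has limit superior at most $\|\varepsilon\|_Q^2$. By the triangle inequality, $\limsup L\le4\|\varepsilon\|_Q^2$.

Each point of $\Omega$ lies within $2\sqrt3\,h$ of every point of some voxel contained in $\Omega$. The constraints thus give

$$|v_N-u|\le(2+4\sqrt3)\,Ph/10\le Ph.$$

Theorem 1 applies, and $\|v_N-u\|_Q\le1$. ∎

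## B. Limitations and future work

The exponent $a$ is very large and has not been optimized. Theorem 1 is therefore an asymptotic statement and gives no useful constant at clinical resolutions. For non-degenerate affine flows on short scans, the critical exponent $\gamma$ in $\nu=h^\gamma$ lies in $[2+1/a,\,3]$, and its value is open.

The result covers box averages that are continuous in time, or a single frame of a steady flow. It does not cover widely spaced frames of an unsteady flow, or an acquisition that sharply truncates $k$-space. It is an interior estimate, so it gives no bound on wall shear stress. The amplitude restriction $Ph$ excludes fully developed turbulence. Finally, Corollary 2 concerns near-minimizers, and we do not show that gradient descent finds them.
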